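# Scenario theory for coupled criteria and unpaired datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-criteria scenario theory certifies a decision from several independent datasets, provided that each criterion can be evaluated on one dataset alone. This paper treats criteria that couple up to $r$ separately recorded quantities, whose dependence is never observed. Such criteria are imposed on recombinations of the datasets. For every consistent decision scheme, degenerate or not, we bound the joint risk in terms of the observed complexity and of moduli that measure the dependence. For convex programs, the resulting sample size is optimal among all methods within a factor $O(r)$, for each dependence structure separately and for any number of datasets. We also give a necessary and sufficient condition for unpaired data to be asymptotically as good as joint observations, leading constant included. Every nonsingular Gaussian dependence satisfies it, whereas Student dependence does not.

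**Keywords:** data-driven decision making · scenario approach · multi-agent systems · unknown dependence · minimax risk

## 1 Introduction

The scenario approach uses one set of observations both to compute a decision and to certify it. For convex programs, the probability that the decision fails on a new observation is controlled by the number of variables [1, 2]. For general decision schemes it is controlled by the complexity, that is, the number of observations needed to reproduce the decision [3, 4]. Sharp forms of these results for ordered rules are given in [5].

When several agents take part in a decision, each typically owns a separate dataset. Individual guarantees for this situation were obtained in [6]. Garatti, Falsone, Manieri, Carè, Campi and Prandini [7] analyzed the individual risks collectively. Under a non-degeneracy assumption, they obtained joint risk bounds that remain informative as the number $m$ of agents grows. Mixed-moment identities for several risks appear in [8].

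In [6, 7], each criterion is evaluated on the dataset of its owner. Many requirements on a multi-agent system have no single owner. Whether two vehicles collide, for instance, depends on the disturbances acting on both. If each vehicle keeps its own log, the data contain no observation of the pair, and they carry no information on how the two disturbances depend on each other.

Existing tools address different problems. Guarantees under distributional shift [9, 10] require the law at deployment to be near the sampling law, which here is the product of the marginals. High-arity learning [11] uses recombined samples, but measures the error under the product law. Neither says how much reliability is lost because the data are unpaired.

This paper determines that loss. Suppose that each criterion involves at most $r$ datasets; the setting of [7] is the case $r=1$. Our contributions are the following.

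1. **A certificate for every consistent scheme** (Theorems 1 and 2). Its leading term is the usual ratio of complexity to sample size, and dependence enters through separate additive terms. Non-degeneracy is not needed.
2. **Optimality for each dependence structure** (Theorem 3). For convex programs, the recombined scenario program is optimal within a factor $O(r)$ in sample size, even against methods that are told the dependence structure.
3. **An exact condition for unpaired data to cost nothing** (Theorem 4). We characterize when the minimax risk vanishes, when it is $O(1/N)$, and when it is asymptotically equal to the minimax risk with $N$ joint observations.
4. **Scaling in $m$** (Theorem 5). Under a bounded-density condition, criteria of bounded order have certificates independent of $m$. A criterion involving all agents can require order $\log m$ scenarios per agent, and this many suffice.

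The proofs borrow several ideas. Minimal fragments come from the proof of the Kahn–Kalai conjecture by Park and Pham [12], and we use them in the inclusion-minimal form found in [13]. Versions for a fixed hypergraph that is avoided with very small probability were recently given in [14, 15]. Here the hypergraph of violations depends on the sample, and the constant of its first-order part must be kept. We handle this by combining fragments with Russo's formula [16] and a double count in the spirit of [17]. The lower bounds use secret sharing [18].

### Structure of the paper

Section 2 sets up the problem. Section 3 describes the violation set of a scenario decision using the marginals only. Section 4 derives joint risk bounds and establishes their optimality. Section 5 concludes. All proofs are in the appendices.

### Mathematical notation

We write $[m]=\{1,\dots,m\}$ and $x_I=(x_i)_{i\in I}$. Probability and expectation over the data and any auxiliary randomization are denoted by $\Pr$ and $\mathbb E$. The symbols $\mathrm{Bin}$ and $\mathrm{Poi}$ denote binomial and Poisson variables.

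Scenarios are identified by their positions, so repeated values count separately. If $W$ is a collection of $m$ datasets, $W+x_I$ is obtained by appending $x_i$ to the $i$-th dataset for each $i\in I$, and $W-T$ by deleting the positions in $T$. Uncertainty spaces are standard Borel. All maps and events whose probabilities are taken are assumed measurable.

## 2 Problem formulation and key definitions

### 2.1 Mathematical setup

The uncertainty $\delta=(\delta_1,\dots,\delta_m)\in\Delta_1\times\dots\times\Delta_m$ has law $\mathbb P$, with marginals $P_i$. For $I\subseteq[m]$, let $\mathbb P_I$ be the law of $\delta_I$ on $\Delta_I=\prod_{i\in I}\Delta_i$, and let $P^I=\bigotimes_{i\in I}P_i$.

Let $\mathcal I$ be a collection of nonempty subsets of $[m]$ that contains the singletons and is closed under taking nonempty subsets. Put
$$\mathcal I_j=\{I\in\mathcal I:|I|=j\},\qquad r=\max_{I\in\mathcal I}|I|.$$
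Each $I\in\mathcal I$ carries a criterion, under which a decision $z\in\mathcal Z$ is appropriate for $\delta_I$ if $z\in\mathcal Z_I(\delta_I)$. A criterion may be void.

Dataset $\mathcal D_i$ consists of $N_i\ge1$ draws from $P_i$, and all draws in $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$ are independent. A *recombination* of $\mathcal D$ consists of a set $I\in\mathcal I$ and one scenario from each $\mathcal D_i$, $i\in I$. Appropriateness for a recombination is judged by criterion $I$.

A decision scheme $\mathcal M$ maps finite, possibly empty, datasets to decisions. We write $z^\star=\mathcal M(\mathcal D)$.

**Assumption 1 (Consistency).** The map $\mathcal M$ is invariant under permutations within each dataset. Whenever $W\subseteq W^+$, we have $\mathcal M(W^+)=\mathcal M(W)$ if and only if $\mathcal M(W)$ is appropriate for every recombination of $W^+$ that uses a scenario outside $W$.

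For $r=1$ this is the consistency assumption of [7]. The main example is the *recombined program*
$$\min_{z\in\bar{\mathcal Z}}\ c(z)\quad\text{s.t. } z \text{ is appropriate for every recombination of }\mathcal D.\tag{1}$$
It is consistent, convex or not, whenever its solution always exists and is unique.

### 2.2 The risk certification problem

**Definition 1 (Joint risk).** The violation set and the joint risk of a decision $z$ are
$$A(z)=\{\delta:\ z\notin\mathcal Z_I(\delta_I)\text{ for some }I\in\mathcal I\},\qquad V(z)=\mathbb P(A(z)).$$

The risk refers to the true law $\mathbb P$, although the law of the data depends only on the marginals.

**Definition 2 (Complexity).** A *support list* of $W$ is a sub-collection $S\subseteq W$ with $\mathcal M(S)=\mathcal M(W)$. Let $\underline N=\min_iN_i$, and give each scenario of the $i$-th dataset the weight $w_i=\underline N/N_i$. The *complexity* $s^\star$ is the least total weight of a support list of $\mathcal D$.

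For datasets of equal size, $s^\star$ is the size of a smallest support list.

**Definition 3 (Covers).** A *family* is a collection $B=(B_I)_{I\in\mathcal I}$ of sets $B_I\subseteq\Delta_I$. Put
$$U(B)=\{\delta:\ \delta_I\in B_I\text{ for some }I\},\qquad v_j(B)=\sum_{I\in\mathcal I_j}P^I(B_I).$$
The family is a *cover* of $z$ if $A(z)\subseteq U(B)$.

A cover attributes each violation to an unusual value of one component, or to a coincidence of two components, and so on. Its volumes $v_j$ depend only on the marginals. The next definition converts them into true probabilities.

**Definition 4 (Dependence moduli and profile).** For $j=1,\dots,r$ and $x\ge0$, let
$$\omega_j(x)=\sup\{\mathbb P(U(B)):\ v_j(B)\le x,\ B_I=\emptyset\text{ for }|I|\ne j\}.$$
For $n,t>0$, let
$$\Omega(n,t)=\sup\Big\{\mathbb P(U(B)):\ \sum_{j=1}^r n^jv_j(B)\le t\Big\}.$$

We always have $\omega_1(x)\le x$, and
$$\max_j\omega_j(t/n^j)\le\Omega(n,t)\le\sum_j\omega_j(t/n^j).\tag{2}$$

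## 3 Assessment of the violation set

### 3.1 Assessment by pairing

The simplest way to apply the standard theory is to join the $l$-th scenarios of all datasets into one artificial observation. This certifies the risk under the product law, which can be of a smaller order than the true risk.

For example, let $\delta_1,\delta_2$ be standard Gaussian with correlation $\rho\in(0,1)$, and minimize $z$ subject to $z\ge\delta_1+\delta_2$. With $N$ artificial pairs, the solution is $(2+o(1))\sqrt{\ln N}$ in probability. Its true risk is therefore $N^{-1/(1+\rho)+o(1)}$. We will see that recombination gives the order $1/N$ for all convex programs under this dependence.

### 3.2 Collective assessment of all orders

Fix $\beta\in(0,1)$, a level $k\in[0,\underline N)$ and a tuning parameter $p\in(0,1)$. Define
$$n=\underline N-k,\qquad t=\frac{k\ln(1/p)+\ln(1/\beta)}{1-p},\qquad \bar v_j=\frac1r\binom rj\frac{t}{p^{\,j-1}n^j}.\tag{3}$$

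**Theorem 1.** *Let Assumption 1 hold and fix $\alpha_1,\dots,\alpha_r\ge0$. Let $\mathcal B$ be a set of decisions, none of which has a cover $B$ with*
$$\sum_j\alpha_jv_j(B)\le\sum_j\alpha_j\bar v_j.\tag{4}$$
*Then $\Pr\{s^\star\le k,\ z^\star\in\mathcal B\}\le\beta$.*

Thus, with high confidence, a decision of complexity at most $k$ has a cover satisfying (4). Informally, its single-component failures have total volume about $k/\underline N$, and its $j$-fold coincidences have total volume of order $k/\underline N^{\,j}$. The number $m$ does not appear. The rapid decay in $j$ is what makes the decision robust to dependence.

For $k>0$, the choice $1/p=1+\sqrt{2\ln(1/\beta)/k}$ and the inequality $(1+x)\ln(1+x)\le x+x^2/2$, $x\ge0$, give
$$t\le k+\sqrt{2k\ln(1/\beta)}+\ln(1/\beta).$$

### 3.3 Computational aspects

The cover is only a device of the analysis and need not be computed. Any support list bounds $s^\star$ from above, so a smallest one is not needed either.

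Program (1) has $\sum_{I\in\mathcal I}\prod_{i\in I}N_i$ constraints, a polynomial number for fixed $r$. For large $r$, solving it requires an efficient way of finding a violated recombination. Our optimality statements concern the amount of data only.

## 4 Joint risk assessment

### 4.1 A-posteriori joint risk assessment

**Theorem 2.** *Let Assumption 1 hold. Let $\bar\omega_j\ge\omega_j$, $j=2,\dots,r$, be finite, concave and nondecreasing on $[0,\infty)$. With the notation (3),*
$$\Pr\Big\{s^\star\le k,\ \ V(z^\star)>\frac tn+\sum_{j=2}^r\bar\omega_j(\bar v_j)\Big\}\le\beta.\tag{5}$$

To evaluate the certificate at the observed complexity, apply (5) for $k=0,\dots,\underline N-1$, with $\beta/((k+1)(k+2))$ in place of $\beta$ and a value of $p$ fixed for each $k$. Call the resulting risk levels $\varepsilon(k)$, and put $\varepsilon(k)=1$ for $k\ge\underline N$. Then
$$\Pr\{V(z^\star)\le\varepsilon(\lceil s^\star\rceil)\}\ge1-\beta.$$

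For $r=1$ the sum in (5) is empty. This gives a joint risk bound that is uniform in $m$ and free of the non-degeneracy assumption of [7].

For $r\ge2$, the functions $\bar\omega_j$ are prior information, since unpaired data cannot reveal them. The decision does not use them. Moreover, Theorem 1 involves only the marginals, so the certificate holds simultaneously for all joint laws with these marginals that satisfy $\omega_j\le\bar\omega_j$.

**Example 1.** Let $m=r=2$, and let $\chi^2$ bound the chi-square divergence of $\mathbb P$ from $P_1\otimes P_2$. The Cauchy–Schwarz inequality gives $\omega_2(x)\le x+\chi\sqrt x$. The risk level in (5) is then
$$\frac1n\Big(t+\chi\sqrt{\frac t{2p}}+\frac t{2pn}\Big).$$
Dependence adds a term of order $\sqrt k/n$, the same order as the statistical fluctuation. Take $N_1=N_2=10^4$, $k=20$, $\beta=10^{-6}$ and $p=0.4$. The level is about $0.0054$ under independence. For a Gaussian copula, $\chi^2=\rho^2/(1-\rho^2)$, and the level $0.0071$ is valid for all $|\rho|\le0.9$.

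### 4.2 A-priori joint risk assessment and its optimality

From now on $N_i=N$ for all $i$, and we consider convex programs under the standing conditions of [2].

**Assumption 2 (Convexity).** The domain $\bar{\mathcal Z}\subset\mathbb R^d$ is compact and convex, the cost is linear, and the sets $\mathcal Z_I(\delta_I)$ are closed and convex. The robust feasible set $\mathcal Z_\infty=\{z\in\bar{\mathcal Z}:A(z)=\emptyset\}$ has nonempty interior. Every program with finitely many of the constraints has a unique solution.

We compare (1) with all possible methods, keeping the dependence structure fixed. Fix $\mathcal I$, $d$, $\beta\in(0,1/4]$ and a law $\mathbb P$ with atomless marginals. To make the marginals unknown, we let agent $i$ record $\phi_i(\delta_i)$, where $\phi_i$ is an arbitrary measurable map, and we let the criteria be functions of the records. If $\mathbb P$ is a copula, the possible laws of the records include all distributions with that copula.

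An *instance* is a program together with maps $\phi_i$ such that the composed program satisfies Assumption 2. A *method* may be randomized. It knows $\mathbb P$ and the program and sees the recorded datasets, but it does not know the $\phi_i$. It *achieves* $\varepsilon$ if, on every instance, with probability at least $1-\beta$ it returns $z\in\bar{\mathcal Z}$ with
$$c(z)\le\min_{\mathcal Z_\infty}c\qquad\text{and}\qquad V(z)\le\varepsilon.$$

**Definition 5 (Minimax risk).** $R_N$ is the infimum of the levels $\varepsilon$ that some method achieves.

**Theorem 3.** *Let $K=d+\ln(1/\beta)$. For every $\mathbb P$ with atomless marginals and every $N\ge K$,*
$$\Omega(16N,K)\ \le\ R_N\ \le\ \Omega\Big(\frac N{6r},K\Big).$$
*The upper bound is achieved by the recombined program (1).*

Consequently, any level that some method achieves with $N\ge K$ scenarios per agent is achieved by (1) with $96rN$ scenarios per agent. This holds for each $\mathbb P$, although (1) uses no knowledge of $\mathbb P$. In view of (2), the theorem also shows that the moduli cannot be eliminated from the certificate.

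### 4.3 Comparison with joint observations

Let $R_N^{\rm joint}$ be the minimax risk when the method instead sees the records of $N$ independent draws of the whole vector $\delta$. Define $\gamma$ by
$$\Pr\{\mathrm{Poi}(\gamma)<d\}=\beta.$$

To reach the best constant we use a second design. The *block program* splits the data into $q$ blocks, each with $b=\lfloor N/q\rfloor$ scenarios from every dataset. It imposes only the recombinations that lie within one block.

**Theorem 4.** *Fix $\mathbb P$, $\mathcal I$, $d$ and $\beta$ as above, and let $N\to\infty$. Then $NR_N^{\rm joint}\to\gamma$ and $\liminf NR_N\ge\gamma$. Moreover:*

*(a) $R_N\to0$ if and only if $\mathbb P_I\ll P^I$ for every $I\in\mathcal I$.*

*(b) $R_N=O(1/N)$ if and only if $\omega_j(x)=O(x^{1/j})$ as $x\to0$, for $j=2,\dots,r$.*

*(c) $R_N/R_N^{\rm joint}\to1$ if and only if $\omega_j(x)=o(x^{1/j})$ as $x\to0$, for $j=2,\dots,r$.*

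*In case (c), for each $\gamma'>\gamma$, a block program with $q$ depending only on $d,\beta,\gamma'$ achieves $\gamma'/N$ for all large $N$.*

The condition in (c) allows strong dependence.

**Proposition 1.** *The condition in (c) holds if, for all $j\ge2$ and $I\in\mathcal I_j$, the law $\mathbb P_I$ has a density in $L^{j/(j-1)}(P^I)$. In particular, it holds for every nonsingular Gaussian law, with components of any dimensions. If $r\ge2$, every nonsingular multivariate Student law with scalar components satisfies the condition in (b) but not that in (c).*

Under Gaussian dependence, then, joint observations bring no first-order improvement in minimax risk, however large the correlations are. Under Student dependence the rate is preserved, but the constant is not.

### 4.4 Scalability as $m$ grows

Consider the condition, for some $\kappa\ge1$,
$$\mathbb P_I\le\kappa^{|I|-1}P^I\qquad\text{for all }I\in\mathcal I.\tag{6}$$
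It holds, for example, if $(\delta_1,\dots,\delta_m)$ is a Markov chain whose transition densities with respect to the marginals are at most $\kappa$. It allows the density of $\mathbb P$ with respect to the product law to be exponentially large in $m$.

Under (6) we have $\omega_j(x)\le\kappa^{j-1}x$, and the risk level in (5) becomes
$$\frac tn\cdot\frac{(1+y)^r-1}{ry},\qquad y=\frac\kappa{pn}.$$
This does not depend on $m$, and the second factor is close to one when $pn\gg r\kappa$.

When $r$ itself is large, as for a criterion involving all agents, the block program reduces the dependence on $r$ to a logarithm.

**Theorem 5.** *Let $\ell=\lceil\log_2r\rceil$, and use the block program with $q=\lceil3K\rceil$ blocks of size $b$.*

*(a) For every $\mathbb P$ and every integer $h\ge1$, it achieves $\Omega(h/4,1)$ if $b\ge(\ell+1)h$.*

*(b) Under (6), it achieves $\varepsilon\in(0,1)$ if $b\ge3/\varepsilon+17\kappa\ell$.*

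*(c) For $r=m$, there is a law satisfying (6) with $\kappa=2$ for which $R_N=1$ whenever $N\le\log_2m$.*

By (a) and Theorem 3, the profile $\Omega$ determines the optimal sample size within a factor $O(\min\{r,K\log2r\})$. By (b) and (c), for fixed $d,\varepsilon,\beta$ and $\kappa\ge2$, a criterion involving all agents has worst-case sample size $\Theta(\log m)$ per agent.

## 5 Conclusions

Separately collected datasets can certify criteria that couple them. The certificate keeps the usual complexity term and adds one term for each order of coincidence. For convex programs, these terms describe the minimax risk for each dependence structure, and the exponents $1/j$ mark exactly where unpaired data cease to match joint observations.

We have not determined the optimal dependence on $r$ when $r$ and $d$ are both large. It is also open whether sparser recombination designs give the same guarantees at a lower computational cost.

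## References

1. G. Calafiore, M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102 (2005).
2. M.C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19 (2008).
3. S. Garatti, M.C. Campi. Risk and complexity in scenario optimization. *Math. Program.* 191 (2022).
4. S. Garatti, M.C. Campi. Non-convex scenario optimization. *Math. Program.* 209 (2025).
5. G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.
6. G. Schildbach, L. Fagiano, M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.* 23 (2013).
7. S. Garatti, A. Falsone, L. Manieri, A. Carè, M.C. Campi, M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.
8. G.C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.
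9. E. Erdoğan, G. Iyengar. Ambiguous chance constrained problems and robust optimization. *Math. Program.* 107 (2006).
10. G.C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.
11. L.N. Coregliano, M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294.
12. J. Park, H.T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37 (2024).
13. B. Park, J. Vondrák. A simple proof of the non-uniform Kahn–Kalai conjecture. arXiv:2306.12576.
14. Containers meets Park–Pham. arXiv:2612.07914.
15. On the Campos–Samotij–Cheng conjecture. arXiv:2612.46948.
16. L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56 (1981).
17. B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25 (2001).
18. A. Shamir. How to share a secret. *Commun. ACM* 22 (1979).

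## Appendix A. Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

Assumption 1 immediately gives
$$S\subseteq W'\subseteq W,\quad\mathcal M(S)=\mathcal M(W)\quad\Longrightarrow\quad\mathcal M(W')=\mathcal M(W).\tag{7}$$
If all $\alpha_j$ vanish, then $\mathcal B$ is empty. We therefore assume $\sum_j\alpha_j\bar v_j>0$.

Write $w_a$ for the weight of position $a$, and $w(T)$ for the total weight of a set $T$ of positions. These weights stay fixed throughout. Let $\mathcal E$ be the set of collections whose decision lies in $\mathcal B$ and which have a support list of weight at most $k$. For $W\in\mathcal E$, fix such a list $S(W)$.

For $\theta\in[p,1]$, form $W\subseteq\mathcal D$ by keeping each position $a$ independently with probability $\theta^{w_a}$. Put $F(\theta)=\Pr\{W\in\mathcal E\}$. We must show that $F(1)\le\beta$. Define
$$\Pi(W)=\{a\in W:\ W-a\in\mathcal E,\ \mathcal M(W-a)\ne\mathcal M(W)\},\qquad\Lambda(\theta)=\mathbb E\,w(\Pi(W)).$$

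**Step 1: a differential inequality.** The function $F$ is multi-affine in the retention probabilities. Differentiating it gives Russo's formula
$$\theta F'(\theta)=\mathbb E\sum_{a\in W}w_a\big[\mathbf 1_{\mathcal E}(W)-\mathbf 1_{\mathcal E}(W-a)\big].$$
If $W\notin\mathcal E$, the sum is at most $-w(\Pi(W))$.

Suppose $W\in\mathcal E$. By (7), a position outside $S(W)$ contributes zero and is not in $\Pi(W)$. A position $a\in S(W)$ contributes zero if $a\in\Pi(W)$, and at most $w_a$ otherwise. The sum is thus at most $k-w(\Pi(W))$. Combining the two cases,
$$\theta F'\le kF-\Lambda.\tag{8}$$

**Step 2: a cover.** For any collection $W$, with $z=\mathcal M(W)$, define
$$B_I(W)=\{x_I:\ \mathcal M(W+x_I)\ne z,\ \ \mathcal M(W+x_J)=z\text{ for all }J\subsetneq I\}.$$
If $z\notin\mathcal Z_I(\delta_I)$, adding $\delta_I$ changes the decision. A minimal $J\subseteq I$ for which adding $\delta_J$ changes the decision is nonempty, and $\delta_J\in B_J(W)$. Hence $B(W)$ covers $z$.

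Call a set of positions of $\mathcal D$ an *$I$-set* if it consists of one position from each dataset $i\in I$. We need two facts.

*(i) If $x_I\in B_I(W)$, then $z$ violates some recombination of $W+x_I$ that uses a scenario of $x_I$. Every such recombination uses all of $x_I$.*

Existence follows from Assumption 1. If such a recombination used only $x_J$, with $J\subsetneq I$, then adding $x_J$ would already change the decision.

*(ii) If $W\in\mathcal E$ and $T$ is an $I$-set disjoint from $S(W)$, then $W-T\in\mathcal E$ and $B_I(W)\subseteq B_I(W-T)$.*

Here $T$ need not be contained in $W$. The first claim follows from (7). For the second, take $x_I\in B_I(W)$. If $J\subsetneq I$, then $S(W)\subseteq W-T+x_J\subseteq W+x_J$, so $\mathcal M(W-T+x_J)=z$. The violated recombination in (i) uses all of $x_I$. It has at most one scenario per dataset, so it uses no position of $T$. Hence $\mathcal M(W-T+x_I)\ne z$.

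**Step 3: a double count.** Call an $I$-set $T$ *critical* if $T\subseteq W$, $W-T\in\mathcal E$, and the scenarios at $T$ form a point of $B_I(W-T)$. The scenarios and retention variables at $T$ are independent of $W-T$. By (ii),
$$\begin{aligned}\Pr\{T\text{ critical}\}&=\theta^{w(T)}\,\mathbb E\big[\mathbf 1_{\mathcal E}(W-T)\,P^I(B_I(W-T))\big]\\&\ge\theta^{|I|}\,\mathbb E\big[\mathbf 1_{\mathcal E}(W)\,\mathbf 1\{T\cap S(W)=\emptyset\}\,P^I(B_I(W))\big].\end{aligned}$$

Let $s_i$ be the number of positions of $S(W)$ in dataset $i$. Then
$$N_i-s_i\ge w_i(N_i-s_i)\ge\underline N-k=n.$$
For $|I|=j$, the $I$-sets disjoint from $S(W)$ therefore have total weight
$$\Big(\sum_{i\in I}w_i\Big)\prod_{i\in I}(N_i-s_i)\ge jn^j.$$
Summing over $T$ and over $I\in\mathcal I_j$ gives
$$\mathbb E\sum_{T\text{ critical},\,|T|=j}w(T)\ \ge\ j(\theta n)^j\,\mathbb E\big[\mathbf 1_{\mathcal E}(W)\,v_j(B(W))\big].\tag{9}$$

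We now bound the left side from above. If $T$ is critical and $a\in T$, then $\mathcal M(W-a)=\mathcal M(W-T)\ne\mathcal M(W)$. A support list of $W-T$ is then a support list of $W-a$, so $a\in\Pi(W)$.

For each $a\in\Pi(W)$, Assumption 1 provides a recombination of $W$ that uses $a$ and is violated by $\mathcal M(W-a)$. Fix one and call it $e_a$. By (i), applied to $W-T$, every critical set $T$ containing $a$ lies within $e_a$. So $a$ belongs to at most $\binom{r-1}{j-1}$ critical sets of size $j$, and the left side of (9) is at most $\binom{r-1}{j-1}\Lambda$.

Since $\frac1j\binom{r-1}{j-1}=\frac1r\binom rj$ and $\theta\ge p$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}(W)\,v_j(B(W))\big]\le\frac1r\binom rj\frac\Lambda{(\theta n)^j}\le\bar v_j\,\frac\Lambda{\theta t}.\tag{10}$$

**Step 4: integration.** On $\mathcal E$, the cover $B(W)$ fails (4). Multiplying (10) by $\alpha_j$ and summing over $j$ thus gives $\Lambda\ge\theta tF$. By (8), $F'\le(k/\theta-t)F$, so $\theta^{-k}e^{t\theta}F(\theta)$ is nonincreasing on $[p,1]$. Hence
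$$F(1)\le p^{-k}e^{-t(1-p)}F(p)\le\beta.\qquad\square$$

### A.2 Proof of Theorem 2

Put $\bar\omega_1(x)=x$, and let $\alpha_j\ge0$ be a supergradient of $\bar\omega_j$ at $\bar v_j>0$. If $z$ has a cover $B$ satisfying (4), then
$$V(z)\le\sum_j\bar\omega_j(v_j(B))\le\sum_j\big[\bar\omega_j(\bar v_j)+\alpha_j(v_j(B)-\bar v_j)\big]\le\sum_j\bar\omega_j(\bar v_j).$$
Apply Theorem 1 to $\mathcal B=\{z:V(z)>\sum_j\bar\omega_j(\bar v_j)\}$, noting that $\bar v_1=t/n$. $\square$

## Appendix B. Auxiliary results

For a family $B$, let $X_N(B)$ count the recombinations $x_I$ with $x_I\in B_I$, when each dataset has size $N$. Thus $\mathbb EX_N(B)=\sum_jN^jv_j(B)$.

**Lemma 1.** *If the marginals are atomless and $\Pr\{X_N(B)<d\}>\beta$, then $R_N\ge\mathbb P(U(B))$.*

*Proof.* Approximate each $B_I$ by a finite union of rectangles, with error at most $\zeta$ in the measure $\mathbb P_I+P^I$. This changes $\mathbb P(U(B))$ by at most $|\mathcal I|\zeta$, and $\Pr\{X_N(B)<d\}$ by at most $|\mathcal I|N^r\zeta$. It therefore suffices to treat finite unions of rectangles.

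Fix $\xi>0$. Partition each $\Delta_i$ into finitely many cells of probability at most $\xi$, so that every $B_I$ is a union of products of cells. Call these products *boxes*, and let $E$ be the set of all boxes, over all $I$. Choose distinct $x_e\in(0,1)$ for $e\in E$, and put
$$a_e=\frac1{2d}(1,x_e,\dots,x_e^{d-1})^\top.$$
Any $d$ of these vectors are linearly independent.

*The instances.* Draw $y$ uniformly from $[0,1]^d$. For each box $e\subseteq B_I$, independently, draw shares $(\sigma_{e,i})_{i\in I}$ uniformly in $[0,1)$ subject to
$$\sum_{i\in I}\sigma_{e,i}\equiv a_e^\top y\pmod1.$$
The record $\phi_i(\delta_i)$ consists of $\delta_i$ and the shares $\sigma_{e,i}$ of all boxes whose $i$-th side contains $\delta_i$.

Fix $\eta>0$. If $\delta_I$ lies in a box $e\subseteq B_I$, criterion $I$ recovers $a_e^\top y\in[0,1/2]$ from the recorded shares and requires
$$|a_e^\top z-a_e^\top y|\le\eta.\tag{11}$$
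Otherwise it is void. Take $\bar{\mathcal Z}=[-1,2]^d$. Choose the cost vector outside the span of any $d-1$ vectors among the $a_e$ and the coordinate vectors.

Solutions are then unique, and $\mathcal Z_\infty$ contains a neighborhood of $y$, so Assumption 2 holds. As functions of the records, the criteria do not depend on $(y,\sigma)$. Only the maps $\phi_i$ do.

*What the data reveal.* Condition on the underlying draws of the $\delta_i$, and suppose $X_N(B)<d$. Call a box *seen* if each of its sides contains a draw. Fewer than $d$ boxes are seen. For any other box, only a proper subset of its shares is revealed, and those shares are uniform and independent of $y$.

Choose a unit vector $u$ orthogonal to $a_e$ for all seen boxes. The conditional law of a method's output $\hat z$ depends on $y$ only through its projection on $u^\perp$. The projection of the unit cube on $u^\perp$ has volume $\|u\|_1\le\sqrt d$. Integrating first along $u$ shows that, for every $\varrho>0$, the conditional probability of $\|\hat z-y\|\le\varrho$ is at most $2\varrho\sqrt d$.

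*The risk.* If $\hat z$ satisfies (11) for $d$ boxes, then $\|\hat z-y\|\le C\eta$, where $C$ depends only on the vectors $a_e$. Otherwise $V(\hat z)\ge\mathbb P(U(B))-d\xi$, because each box has true probability at most $\xi$. This risk bound therefore holds with probability at least
$$\Pr\{X_N(B)<d\}-2C\eta\sqrt d,$$
which exceeds $\beta$ for small $\eta$. By averaging, the same is true for some fixed $(y,\sigma)$. Hence $R_N\ge\mathbb P(U(B))-d\xi$. Let $\xi\to0$. $\square$

Let $Q_b(z)$ be the probability that $z$ is appropriate for all recombinations of a fresh block of size $b$. The next lemma adapts the halving argument of [12, 13] to blocks.

**Lemma 2.** *Let $\ell=\lceil\log_2r\rceil$, let $b_0,\dots,b_\ell$ be positive integers with sum at most $b$, and let $\alpha_1,\dots,\alpha_r\ge0$. If $Q_b(z)\ge1/2$, then $z$ has a cover $B$ with*
$$\sum_j\alpha_jv_j(B)\le\max_{0\le l\le\ell}c_l,\qquad c_l=\sum_{2^{l-1}<j\le\min\{2^l,r\}}\binom{2^l}j\frac{\alpha_j}{b_l^{\,j}}.$$

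*Proof.* Say that $W$ *hits* a family $H$ if some recombination $x_I$ of $W$ lies in $H_I$. Say that $H$ has order at most $h$ if $H_I=\emptyset$ for $|I|>h$.

Let $H$ have order at most $h$, and suppose $W$ does not hit $H$. Define $G_I(W)$ as the set of $x_I$ such that $W+x_I$ hits $H$, but $W+x_J$ does not for any $J\subsetneq I$. For such $x_I$, every hitting recombination uses all of $x_I$. As in Step 2 above, it follows that $G(W)$ has order at most $h$, that $U(H)\subseteq U(G(W))$, and that $G_I(W)\subseteq G_I(W-T)$ for every $I$-set $T$.

Now let $W$ be a random block of size $b'$. For each $I$-set $T$,
$$\mathbb E\big[\mathbf 1\{W\text{ does not hit }H\}\,P^I(G_I(W))\big]$$
is at most the probability that $W-T$ does not hit $H$ and the scenarios at $T$ lie in $G_I(W-T)$. On that event $W$ hits $H$, and $T$ lies within every hitting recombination. So the event holds for at most $\binom hj$ sets $T$ of size $j$ at a time. Summing over $T$ and $I$,
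$$(b')^j\,\mathbb E\big[\mathbf 1\{W\text{ does not hit }H\}\,v_j(G(W))\big]\le\binom hj\Pr\{W\text{ hits }H\}.\tag{12}$$

Take disjoint sub-blocks $W_\ell,\dots,W_0$ of a fresh block, of sizes $b_\ell,\dots,b_0$. Start from $H^\ell_I=\{x_I:z\notin\mathcal Z_I(x_I)\}$. In round $l=\ell,\dots,0$, the family $H^l$ has order at most $2^l$. Stop if $W_l$ hits $H^l$. Otherwise form $G(W_l)$ from $H^l$, add its sets of order greater than $2^{l-1}$ to $B$, and let $H^{l-1}$ consist of the remaining sets.

If the process never stops, nothing remains after round $0$, and $B$ covers $z$. If it stops, going back through the rounds produces a recombination of the block that $z$ violates. Hence $\Pr\{\text{stop}\}\le1/2$. Applying (12) in each round, conditionally on the earlier rounds, gives
$$\mathbb E\Big[\mathbf 1\{\text{no stop}\}\sum_j\alpha_jv_j(B)\Big]\le\sum_lc_l\Pr\{\text{stop in round }l\}\le\max_lc_l\cdot\Pr\{\text{no stop}\}.$$
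Some outcome without a stop thus yields the required cover. $\square$

## Appendix C. Proofs of Theorems 3–5 and Proposition 1

The recombined program and the block program are relaxations of the robust program, so both meet the cost requirement.

We use the main theorem of [2]: under Assumption 2, the solution with $q\ge d$ independent and identically distributed convex constraints violates a fresh constraint with probability greater than $a$ only on an event of probability at most $\Pr\{\mathrm{Bin}(q,a)<d\}$. Treating each block as one constraint, the block solution $\hat z$ satisfies
$$\Pr\{Q_b(\hat z)<1-a\}\le\Pr\{\mathrm{Bin}(q,a)<d\}.\tag{13}$$

### C.1 Proof of Theorem 3

*Upper bound.* Apply Helly's theorem to the constraints of (1) and the convex set $\{z\in\bar{\mathcal Z}:c(z)<c(z^\star)\}$. Together with uniqueness, it shows that at most $d$ recombinations determine $z^\star$. Hence $s^\star\le rd$.

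If $N<2rd$, the choice $B_{\{1\}}=\Delta_1$ shows that $\Omega(N/(6r),K)=1$, and there is nothing to prove. Otherwise take $k=rd$ and $p=1/2$. Then $n\ge N/2$ and $t\le2rK$, so
$$\bar v_j\le K\binom rj(4/N)^j.$$
With $\alpha_j=(N/(6r))^j$,
$$\sum_j\alpha_j\bar v_j\le K\Big[\Big(1+\frac2{3r}\Big)^r-1\Big]\le K(e^{2/3}-1)<K.$$
By Theorem 1, $V(z^\star)\le\Omega(N/(6r),K)$ with probability at least $1-\beta$.

*Lower bound.* Let $B$ satisfy $\sum_j(16N)^jv_j(B)\le K$. By Lemma 1, it suffices to show that $\Pr\{X_N(B)<d\}>\beta$.

If $d\ge\ln(1/\beta)$, then $\mathbb EX_N(B)\le K/16\le d/8$. Markov's inequality gives $\Pr\{X_N(B)<d\}\ge7/8$.

Otherwise $K<2\ln(1/\beta)$. Draw datasets of size $2N$. Since $\mathbb EX_{2N}(B)\le K/8$, with probability at least $1/2$ at most $K/4\le N/4$ recombinations fall in $B$. On this event, mark one scenario in each of them.

Retain a uniformly random half of each dataset. A half avoids $\tau\le N/4$ marked positions with probability
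$$\prod_{l=0}^{\tau-1}\frac{N-l}{2N-l}\ge(3/7)^\tau\ge e^{-\tau}.$$
The retained datasets are independent samples of size $N$. Therefore
$$\Pr\{X_N(B)=0\}\ge\tfrac12e^{-K/4}>\tfrac12\sqrt\beta\ge\beta.\qquad\square$$

### C.2 Proof of Theorem 4

*The benchmark.* For $q\ge d$, let $a_q$ solve $\Pr\{\mathrm{Bin}(q,a_q)<d\}=\beta$. The Poisson limit gives $qa_q\to\gamma$. By [2], $R_N^{\rm joint}\le a_N$.

Apply Lemma 1 to a family consisting of a single set $B_{\{1\}}$ of probability $a<a_N$, and let $a\uparrow a_N$. This gives $R_N\ge a_N$. The proof of that lemma conditions on the underlying draws, and for this family $X_N$ involves only the first component. The same proof thus gives $R_N^{\rm joint}\ge a_N$. This establishes the first two assertions.

*Parts (a) and (b).* By Theorem 3 and (2),
$$\max_j\omega_j\big(K(16N)^{-j}\big)\le R_N\le\sum_j\omega_j\big(K(6r/N)^j\big).$$
The moduli are nondecreasing and $\omega_1(x)\le x$, so (b) follows. Also, $R_N\to0$ exactly when $\omega_j(x)\to0$ as $x\to0$ for all $j$. Since $\mathcal I$ is finite, this is equivalent to $\mathbb P_I\ll P^I$ for all $I\in\mathcal I$.

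*Part (c), sufficiency.* Fix $q\ge d$ and $\eta\in(0,1)$, and put $u=-(1+\eta)\ln(1-a_q)$. By (13), $Q_b(\hat z)>e^{-u}$ with probability at least $1-\beta$.

Consider any fixed $z$ with $Q_b(z)>e^{-u}$. Add a decision $\bot$ that is appropriate for everything. Consider the scheme that returns $z$ if $z$ is appropriate for all recombinations, and $\bot$ otherwise. It is consistent, and on a block it returns $z$ with complexity zero with probability $Q_b(z)$.

Apply Theorem 1 to this scheme with $k=0$, $p=\eta$, confidence parameter $e^{-u}$ and $\alpha_j=\eta^{2j-2}b^j$. The conclusion would fail for $\mathcal B=\{z\}$, so $z$ has a cover $B$ with
$$\sum_j\eta^{2j-2}b^jv_j(B)\le u\,g(\eta),\qquad g(\eta)=\frac{(1+\eta)^r-1}{r\eta(1-\eta)}.$$
The block program therefore achieves
$$\frac{u\,g(\eta)}b+\sum_{j=2}^r\omega_j\big(u\,g(\eta)\,\eta^{2-2j}b^{-j}\big).$$
For fixed $q$ and $\eta$, the hypothesis makes the sum $o(1/N)$. The achieved level is thus $(q\,u\,g(\eta)+o(1))/N$.

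As $\eta\to0$, the constant tends to $-q\ln(1-a_q)$, which tends to $\gamma$ as $q\to\infty$. This proves sufficiency and the last assertion of the theorem.

*Part (c), necessity.* Suppose that $\omega_j(x)>2c_0x^{1/j}$ along a sequence $x\downarrow0$, for some $j\ge2$ and $c_0>0$. Fix a small $\eta>0$, and put $N=\lfloor(\eta/x)^{1/j}\rfloor$. Far enough along the sequence, there is a family $B$, with sets of order $j$ only, such that
$$\mathbb EX_N(B)\le\eta,\qquad\mathbb P(U(B))\ge c_0\eta^{1/j}/N.$$

Define $\lambda$ by $\Pr\{\mathrm{Poi}(\lambda)<d\}=\beta+2\eta$. This probability has nonzero derivative in $\lambda$ at $\gamma$, so $\lambda=\gamma-O(\eta)$.

There is a set $C\subseteq\Delta_1$ with $P_1(C)=\lambda/N$ and
$$\mathbb P\{\delta_1\in C,\ \delta\notin U(B)\}\ge\frac\lambda N\big(1-\mathbb P(U(B))\big).$$
To see this, map $P_1$ to the uniform law on a circle of length one, which is possible because $P_1$ is atomless, and average over arcs of length $\lambda/N$.

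Let $B'$ be $B$ together with $B'_{\{1\}}=C$. For large $N$,
$$\Pr\{X_N(B')<d\}\ge\Pr\{\mathrm{Bin}(N,\lambda/N)<d\}-\eta>\beta,$$
and
$$\mathbb P(U(B'))\ge1-\Big(1-\frac\lambda N\Big)\Big(1-\frac{c_0\eta^{1/j}}N\Big).$$
Lemma 1 gives $\limsup NR_N\ge\gamma-O(\eta)+c_0\eta^{1/j}$. Since $j\ge2$, this exceeds $\gamma$ for small $\eta$. $\square$

### C.3 Proof of Proposition 1

Let $f=d\mathbb P_I/dP^I$, with $|I|=j\ge2$, and let $j'=j/(j-1)$. Hölder's inequality gives
$$\mathbb P_I(C)\le\|f\mathbf 1_C\|_{L^{j'}(P^I)}\,P^I(C)^{1/j}.$$
If $f\in L^{j'}(P^I)$, the norm tends to zero uniformly as $P^I(C)\to0$. Summing over $I\in\mathcal I_j$ gives $\omega_j(x)=o(x^{1/j})$.

*Gaussian laws.* Center and whiten each component, so that $P^I=\mathcal N(0,\mathrm{Id})$ and $\mathbb P_I=\mathcal N(0,\Sigma)$. Then $f\in L^{j'}$ exactly when $j'\Sigma^{-1}-(j'-1)\mathrm{Id}$ is positive definite. This is the condition $\lambda_{\max}(\Sigma)<j$. For a unit vector $u=(u_i)_{i\in I}$,
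$$u^\top\Sigma u=\int\Big(\sum_{i\in I}u_i^\top\delta_i\Big)^2d\mathbb P\le j\sum_{i\in I}\int(u_i^\top\delta_i)^2\,d\mathbb P=j.$$
Equality would make the variables $u_i^\top\delta_i$ almost surely equal, contradicting nonsingularity.

*Student laws.* Let $\nu$ be the number of degrees of freedom, and write $\langle y\rangle=1+\|y\|$. Up to constant factors, the Lebesgue density of $\mathbb P_I$ is $\langle y\rangle^{-\nu-j}$, and that of $P_i$ is $\langle y_i\rangle^{-\nu-1}$. Hence
$$f(y)=O\big(\langle y\rangle^{(j-1)\nu}\big),\qquad\mathbb P_I\{\langle y\rangle>T\}=O(T^{-\nu}).$$
If $P^I(C)\le x$, then $\mathbb P_I(C)=O(T^{(j-1)\nu}x+T^{-\nu})$. Choosing $T^\nu=x^{-1/j}$ gives $\omega_j(x)=O(x^{1/j})$.

For $j=2$, the square $[T,2T]^2$ has true probability of order $T^{-\nu}$ and product probability of order $T^{-2\nu}$. So $\omega_2(x)$ is not $o(\sqrt x)$. $\square$

### C.4 Proof of Theorem 5

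Since $(1+e^{-1})/2<e^{-1/3}$ and $q\ge3K$, Markov's inequality gives
$$\Pr\{\mathrm{Bin}(q,\tfrac12)<d\}\le e^d\Big(\frac{1+e^{-1}}2\Big)^q\le e^{d-K}=\beta.$$
By (13), $Q_b(\hat z)\ge1/2$ with probability at least $1-\beta$. On this event Lemma 2 applies to $\hat z$.

*Part (a).* Take $b_l=h$ and $\alpha_j=(h/4)^j$. Then $c_l\le2^{2^l}4^{-2^{l-1}}=1$ for all $l$. Hence $V(\hat z)\le\Omega(h/4,1)$.

*Part (b).* Take $\alpha_j=\kappa^{j-1}$ and
$$b_0=\lceil1/\varepsilon\rceil,\qquad b_l=\big\lceil16\kappa+2^{-2^l}/\varepsilon\big\rceil\quad(1\le l\le\ell).$$
These sizes sum to at most $3/\varepsilon+17\kappa\ell$. We have $c_0=1/b_0\le\varepsilon$. For $l\ge1$, every index in the sum defining $c_l$ satisfies $j-1\ge2^{l-1}$, so
$$c_l\le\frac{2^{2^l}\,16^{-2^{l-1}}}{b_l}=\frac{2^{-2^l}}{b_l}\le\varepsilon.$$
By (6), the cover from Lemma 2 gives $V(\hat z)\le\sum_j\kappa^{j-1}v_j(B)\le\varepsilon$.

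*Part (c).* Let $\mathbb P$ be uniform on $B_{[m]}=[0,\frac12)^m\cup[\frac12,1)^m$. Its marginals are uniform on $[0,1)$, and (6) holds with $\kappa=2$. Let $B$ consist of this one set, so that $\mathbb P(U(B))=1$.

A recombination falls in $B_{[m]}$ only if all $m$ datasets meet the same half of $[0,1)$. If $2^N\le m$, then
$$\Pr\{X_N(B)>0\}\le2(1-2^{-N})^m\le2/e<3/4.$$
Thus $\Pr\{X_N(B)<d\}>1/4\ge\beta$, and Lemma 1 gives $R_N=1$. $\square$
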